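# Noise Matters Too: Tight Privacy-Utility Analysis of Deep ReLU Networks without Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much Langevin diffusion, run without clipping on a fully connected ReLU network, reveals about one training record. Ye et al. (2023) bounded this leakage for the network linearized at initialization. We prove KL privacy and $(\varepsilon,\delta)$-differential privacy bounds for the network itself. They hold for every width, depth, Gaussian initialization, noise level and training time, and assume only bounded inputs. For wide networks, an explicit formula gives the worst-case KL privacy loss up to a factor that tends to four. The formula shows that, under LeCun and Xavier initialization, depth improves privacy only while the accumulated noise stays below a sharp threshold. We also answer the utility question left open by Ye et al.: on $n$ records with margin $\gamma$, a wide deep network reaches empirical risk $\tilde O(1/(\gamma^2n\sqrt\varepsilon))$ under $\varepsilon$-KL privacy, up to a polynomial in the depth. For $\varepsilon\le1/2$ this rate is optimal, up to logarithms, among all algorithms.

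## 1 Introduction

Private training of neural networks usually clips each per-example gradient before adding noise [1]. Clipping fixes the sensitivity by hand, so the resulting guarantee does not depend on the architecture. Ye, Zhu, Liu, Shokri and Cevher [21] proposed to drop clipping and to study the KL divergence between Langevin trajectories on neighboring datasets. Their main result [21, Theorem 4.1 and Corollary 4.2] is the bound $2BT/(n^2\sigma^2)$ for the *linearized* network. Here $T$ is the training time, $\sigma^2$ is the noise level, and $B$ is an explicit function of width, depth and initialization. They also studied the privacy-utility trade-off of this linear model, and left its extension to deep networks open.

The noise moves every weight. Once $\sigma^2T$ is comparable to the initial variance, the features at initialization no longer describe the network. For the network itself, [21, Lemma 3.2] gives a bound that is exponential in $T$, under a hypothesis that ReLU networks violate (Remark 3.4). This leaves the following question.

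> *What is the worst-case privacy loss of the ReLU network that is actually trained, and what accuracy does it allow?*

We answer it by comparing training with a process that adds noise and ignores the data. Let $V_t$ be the output variance of the network under that process. For a single output, we show that the privacy loss is governed by $\mathcal E=(V_T-V_0)/(2n^2\sigma^4)$.

- **Privacy without linearization.** The KL privacy loss is at most $\mathcal E$ times an explicit factor, for all parameter values. For wide networks it lies essentially between $\mathcal E/4$ and $\mathcal E$. We also obtain $(\varepsilon,\delta)$-differential privacy (Theorem 3.1).
- **The effect of depth.** When little noise has accumulated, the bound of [21] holds up to a constant for the true wide network. It improves by a factor equal to the number of classes, and is then tight (Corollary 4.1). With more noise, the effect of depth can reverse (Table 1).
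- **Utility.** The deep network attains the optimal trade-off in sample size, margin and privacy budget $\varepsilon\le 1/2$, up to logarithms (Theorem 5.2 and Proposition 5.3). The lower bound also shows that the exponential gain in *utility* from depth stated in [21] cannot hold.

**Table 1.** Output variance for one output, hidden width $m$, depth $L$, input dimension $d$ and $\theta=m\sigma^2T$. Setting $\theta=0$ gives $V_0$. Under the conditions of Corollary 4.2, the privacy loss has order $(V_T-V_0)/(n^2\sigma^4)$.

| Initialization | Variance $\beta_l$ | $V_T$ | Privacy loss as depth grows |
|---|---|---|---|
| LeCun | $1/m_{l-1}$ | $(1+\frac{2\theta d}m)(\frac12+\theta)^{L-1}$ | decays if $\theta<\frac12$, grows if $\theta>\frac12$ |
| Xavier | $2/(m_{l-1}+m_l)$ | $\frac{2d}m(\frac m{m+d}+\theta)(\frac m{m+1}+\theta)(\frac12+\theta)^{L-2}$ | decays if $\theta<\frac12$, grows if $\theta>\frac12$ |
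| He | $2/m_{l-1}$ | $2(1+\frac{\theta d}m)(1+\theta)^{L-1}$ | grows |
| NTK | $2/m_l$ for $l<L$; $\beta_L=1$ | $d(1+\frac{2\theta}m)(1+\theta)^{L-1}$ | grows |

### 1.1 Related Works

***Privacy without clipping.*** The closest work is [21]. Other analyses of unclipped noisy training assume a Lipschitz loss [10] or a smooth loss [3]. Neither property holds for a deep ReLU network.

***Private learning with over-parameterized models.*** Utility bounds are known for DP-SGD on multilayer networks [17], for random features [5] and for Kolmogorov–Arnold networks [20]. These algorithms enforce a sensitivity bound by clipping or projection. Dimension-free margin rates are known for private halfspace learning [6, 15]. We obtain such a rate by running unmodified Langevin diffusion on all layers of a deep network.

***Change of measure for Langevin dynamics.*** Harel et al. [12] use the second law of thermodynamics to bound the divergence of a Langevin iterate from its initialization. Tsipory et al. [18] prove a Rényi version and use it to control deep networks during training. We share their idea of transferring properties of a random network to a trained one. Their argument needs a stationary Gibbs law, supplied by weight decay or a bounded domain, and our process has neither. We use a moving Gaussian reference and a Jarzynski–Crooks relation [8, 13], and control the resulting work term by homogeneity.

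***Random networks.*** The sign-flipping argument in Lemma A.1 is due to Hanin and Nica [11]. The utility proof adapts the regret argument of Cao and Gu [7] and the kernel concentration argument of Daniely et al. [9]. Two-time kernels for Langevin training appear in [4].

## 2 Problem and Methodology

We use the setting of [21]. A dataset $\mathcal D$ has $n$ records $(x_i,y_i)$ with $x_i\in\mathbb R^d$ and $|x_i|^2\le d$, where $|\cdot|$ is the Euclidean norm. The empirical risk is $\mathcal L(W;\mathcal D)=\frac1n\sum_i\ell(f_W(x_i);y_i)$. With $o=1$ output, $y\in\{\pm1\}$ and $\ell(f;y)=\log(1+e^{-yf})$. With $o\ge2$ outputs, $y\in\{1,\dots,o\}$ and $\ell(f;y)=\log\sum_ae^{f_a}-f_y$.

***Network.*** The depth is $L\ge2$, and there are $H=L-1$ hidden layers. The widths are $m_0=d,m_1,\dots,m_H,m_L=o$, and $m=\min_{1\le l\le H}m_l$. With $\phi(z)=\max(z,0)$,
$$h_0=x,\qquad h_l=\phi(W^lh_{l-1})\quad(1\le l\le H),\qquad f_W(x)=W^Lh_H .$$
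Gradients are computed by backpropagation with $\phi'(0)=0$.

***Langevin diffusion.*** The entries of $W^l_0$ are independent $\mathcal N(0,\beta_l)$ variables. For a standard Brownian motion $\mathbf b$,
$$dW_t=-\nabla\mathcal L(W_t;\mathcal D)\,dt+\sqrt{2\sigma^2}\,d\mathbf b_t,\qquad 0\le t\le T. \tag{1}$$

### 2.1 Our objective and methodology

Two datasets are neighbors if one is obtained from the other by replacing a record. Let $P$ and $P'$ be the laws of the whole trajectory on neighbors $\mathcal D$ and $\mathcal D'$. The algorithm is *$\varepsilon$-KL private* if $\mathrm{KL}(P\|P')\le\varepsilon$ for all neighbors. It is *$(\varepsilon,\delta)$-differentially private* if $P(A)\le e^\varepsilon P'(A)+\delta$ for all neighbors and all events $A$.

Our reference law $Q$ is that of the pure noise process $Z_t=W_0+\sqrt{2\sigma^2}\,\mathbf b_t$. Its layer $l$ has variance $s_l(t)=\beta_l+2\sigma^2t$. Put $c_o=\min(o,2)$ and
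$$V_t=d\,s_L(t)\prod_{l=1}^H\frac{m_ls_l(t)}2,\qquad B_t=V_t\sum_{l=1}^L\frac1{s_l(t)},\qquad \mathcal E=\frac{c_o}{n^2\sigma^2}\int_0^TB_t\,dt=\frac{c_o(V_T-V_0)}{2n^2\sigma^4}.$$
The last equality follows from $V_t'=2\sigma^2B_t$. Both $V_t$ and $B_t$ are nondecreasing. The constant of [21] is $B=oB_0$.

We write $\|\cdot\|_k$ and $\|\cdot\|_{k,Q}$ for the $L^k$ norms under $P$ and $Q$. The letters $c$ and $C$ denote positive universal constants.

## 3 KL Privacy for ReLU Networks without Linearization

The error terms in our theorem measure the cost of passing from $Q$ to $P$. For $p\ge1+\log o$, define
$$\lambda(p)=\log(2o)+6\sqrt{pV_0}\Big(1+\frac{2p}m\Big)^{H/2},$$
$$\kappa_1(p)=\sqrt{\frac{V_T}{V_0}}\Big(p+\frac{\lambda(p)}{\sigma^2}\Big),\qquad \kappa_2(p)=12n^2\mathcal E+6p\log\big(2\kappa_1(2p)\big).$$
Let $\kappa(p)=\min\{\kappa_1(p),\kappa_2(p)\}$ if $\kappa_2(p)\le m/(4H)$, and let $\kappa(p)=\kappa_1(p)$ otherwise. For real $k\ge1$, set
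$$\eta_k=\sqrt{\frac{H\,\kappa(kH+\log o)}m},\qquad \Gamma_k=\Big(1+\frac{8\eta_k}H\Big)^{2H}\le e^{16\eta_k}.$$
Section 4 gives simple width conditions under which $\eta_1$ is small.

**Theorem 3.1 (Privacy of the ReLU network).** *For all widths, all $L\ge2$ and all $\beta_l,\sigma,T>0$, the diffusion (1) satisfies the following.*

*(a) The worst-case privacy loss obeys*
$$(1-27\eta_1)\frac{\mathcal E}4\ \le\ \sup_{\mathcal D,\mathcal D'}\mathrm{KL}(P\|P')\ \le\ \Gamma_1\mathcal E .$$

*(b) If $\mathcal D'$ changes only the label of a record with $|x|^2=d$, then, whatever the other records are,*
$$(1-27\eta_1)\frac{\mathcal E}4\le\mathrm{KL}(P\|P')\le\Gamma_1\frac{\mathcal E}4 .$$

*(c) Let $0<\delta\le1/2$, $k=\log(2/\delta)$ and $\rho=e\,\Gamma_k\mathcal E$. Then the trajectory is $(\rho+2\sqrt{\rho k},\,\delta)$-differentially private.*

***Proof sketch.*** As in [21], Girsanov's theorem expresses the divergence through gradient norms along the trajectory. Under $Q$, the gradient norm of each layer has an explicit law. The next two lemmas transfer its concentration to $P$. The complete proof is in Appendix A.

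**Lemma 3.2 (Change of measure).** *For every dataset, $t\le T$ and $p\ge1+\log o$, there is a random variable $K\ge0$ such that $\|K\|_p+p\le\kappa(p)$ and*
$$\mathbb E_P\big[g(W_t)e^{-K}\big]\le\mathbb E_Q\,g(W_t)\qquad\text{for all measurable }g\ge0. \tag{2}$$

***Proof sketch.*** Reversing time under $Q$ removes all second derivatives of the loss, so the kinks of ReLU play no role. What remains is an integral of $\langle\nabla_{W^l}\mathcal L,W^l\rangle$, which is at most $\mathcal L$ by homogeneity. A Grönwall argument gives $\kappa_1$. A stopping argument then gives $\kappa_2$.

To state the second lemma, define the sensitivity of a record by
$$G(W;x,y)=\max_{y'}\big|\nabla_W\ell(f_W(x);y)-\nabla_W\ell(f_W(x);y')\big|.$$
It dominates the per-example gradient norm (Appendix A.1).

**Lemma 3.3 (Gradient norm throughout training).** *For every dataset, every record $(x,y)$ with $|x|^2\le d$, and all $t\le T$ and $k\ge1$,*
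$$\|G(W_t;x,y)^2\|_k\le c_oB_t\Gamma_k .$$

**Remark 3.4 (The smoothness hypothesis in [21]).** Lemma 3.2 of [21] assumes that per-example gradients at $W$ and $W'$ differ by at most the larger of a constant and a multiple of $|W-W'|$. Take $W^l=R\,e_1e_1^\top$ for $l\ge2$ and $W^1=\pm\zeta e_1x^\top$. As $\zeta\downarrow0$, the two points merge while their gradients differ by order $R^H|x|$. Since $R$ is arbitrary, the hypothesis fails. Theorem 3.1 needs no substitute for it. For any fixed architecture and noise level, its bounds also grow only polynomially in $T$.

## 4 KL Privacy under Over-parameterization

We first treat the case where the accumulated noise is small compared with the initialization. Both corollaries are proved in Appendix B.

**Corollary 4.1 (Small accumulated noise).** *Suppose that*
$$\sigma^2T\sum_l\beta_l^{-1}\le1\qquad\text{and}\qquad m\ge CL(L+\log o)\Big(1+\frac{1+\sqrt{V_0}}{\sigma^2}\Big).$$
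*Then, with $B$ the constant of [21] and with universal implied constants,*
$$\sup_{\mathcal D,\mathcal D'}\mathrm{KL}(P\|P')=\Theta\Big(\frac{BT}{o\,n^2\sigma^2}\Big).$$

This width condition involves neither $n$ nor any separation of the data. With equal hidden widths, $V_0\le2$ for LeCun, Xavier and He initialization.

**Corollary 4.2 (Noise comparable to the initialization).** *Let $o=1$, let all hidden widths equal $m\ge d$, and use any initialization of Table 1. Suppose that $\sigma\le1$, $\theta=m\sigma^2T\le1$ and*
$$m\ge CL\big(n^2\mathcal E+L^2+L\log(2d/\sigma)\big).$$
*Then $\mathcal E/8\le\sup_{\mathcal D,\mathcal D'}\mathrm{KL}(P\|P')\le2\mathcal E$.*

***A threshold for the benefit of depth.*** Under LeCun and Xavier initialization, each additional layer multiplies $V_T$ by $\frac12+\theta$. For $\theta<\frac12$, the privacy loss of the true network decays exponentially with depth, at widths polynomial in $L$. For $\theta>\frac12$, it grows exponentially over the range of depths covered by the corollary. The linearized model retains only the factor $\frac12$, so it does not show this transition.

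## 5 Utility Guarantees for Training Deep ReLU Networks

In this section $o=1$. The following assumption is used only for utility. Write $\bar x=x/\sqrt d$.

**Assumption 5.1 (Margin).** All $|\bar x_i|=1$. For some degree $q\in\{1,2,4,6,\dots\}$, there is a tensor $A$ of unit Euclidean norm such that $y_i\langle A,\bar x_i^{\otimes q}\rangle\ge\gamma>0$ for all $i$.

The case $q=1$ is linear separability. The assumption also covers arbitrary labels on the non-parallel inputs considered in [21]. Indeed, suppose that $|\langle\bar x_i,\bar x_j\rangle|\le1-\zeta$ for $i\ne j$, and take an even $q\ge\zeta^{-1}\log(2n)$. The Gram matrix of the $\bar x_i^{\otimes q}$ then has all eigenvalues at least $1/2$. The minimum-norm interpolant gives $\gamma=1/\sqrt{2n}$.

**Theorem 5.2 (Privacy-utility trade-off for the deep network).** *Use He initialization with all hidden widths equal to $m\ge d$. Given $\varepsilon\ge n^{-2}$, set*
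$$\nu=\frac1{q(L+9)^3},\qquad\tau=\frac{n\sqrt{\nu\varepsilon}}2,\qquad T=\frac\tau{B_0},\qquad\sigma^2=\frac\nu\tau .$$
*If $m\ge(2nLq(1+\varepsilon)/\gamma)^C$, then the trajectory of (1) is $\varepsilon$-KL private. Moreover, every dataset that satisfies Assumption 5.1 has*
$$\frac1T\int_0^T\mathbb E\,\mathcal L(W_t;\mathcal D)\,dt\le Cq^3L^8\,\frac{\log^2(e+n\sqrt\varepsilon)}{\gamma^2n\sqrt\varepsilon}.$$

***Proof sketch.*** We expand the network around the moving point $Z_t$. We show that one last-layer vector separates the random features at all times in $[0,T]$. This vector serves as the comparator in a pathwise regret bound, and Lemma 3.3 keeps $W_t$ close to $Z_t$. The complete proof is in Appendix C.

The left side is the expected risk of the iterate at a uniformly random time. It bounds the excess risk because the loss is nonnegative. For arbitrary labels, the theorem gives the rate $\tilde O(\varepsilon^{-1/2})$, up to a polynomial in $L$ and $1/\zeta$. This is the rate stated in [21] for the linearized He network, and we do not need their condition $d=\tilde\Omega(n)$. For data with a constant margin, our bound is smaller by a factor of $n$.

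The next result follows from the standard two-point and group privacy arguments (compare [15]). Let $\mathrm{err}$ be the fraction of training records with $y_if(x_i)\le0$. The empirical risk is at least $(\log2)\,\mathrm{err}$.

**Proposition 5.3 (Lower bounds).** *Consider any $\varepsilon$-KL private algorithm that outputs a predictor $f$.*

*(a) For any inputs and independent uniform labels, $\mathbb E\,\mathrm{err}\ge e^{-\varepsilon}/4$.*

*(b) If $\varepsilon\le\frac12$ and $2\le\gamma^{-2}\le d$, then some dataset that satisfies Assumption 5.1 in every degree $q$ has*
$$\mathbb E\,\mathrm{err}\ge\frac1{36}\min\Big\{1,\frac1{\gamma^2n\sqrt\varepsilon}\Big\}.$$

**Remark 5.4 (A correction).** Corollary 6.4 of [21] states the excess risk $\tilde O(n^{-2}+(2^L\varepsilon)^{-1/2})$ for LeCun and Xavier initialization, with only logarithmic factors hidden. The infimum of the risk is zero in that setting, so part (a) contradicts the statement for large $n$ and $L$. Exceptional events of small probability do not affect this, because $\mathrm{err}\le1$.

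The discrepancy comes from an eigenvalue estimate in [16] whose constants depend on the depth. It is used in [21] as the lower bound $\Omega(2^{L-1}B)$ on the smallest eigenvalue of the tangent kernel matrix. The diagonal entries of that matrix have mean $B$. The privacy bound of [21] for linearized networks is unaffected.

## 6 Conclusion

The privacy loss of unclipped Langevin training on a wide ReLU network is determined, up to a constant, by the output variance that the noise alone would create. Depth can reduce this loss at a fixed training time, but it cannot improve on the rate $1/(\gamma^2n\sqrt\varepsilon)$. He initialization attains that rate up to logarithms and a polynomial in the depth and the degree. Appendix D extends the differential privacy guarantee to noisy gradient descent.

Three limitations remain. The lower bounds in Theorem 3.1 concern the whole trajectory, and the last iterate may leak less. The upper bounds hold for narrow networks, but we do not claim that they are tight there. Finally, the utility theorem needs a width of large polynomial degree, and we have not optimized its dependence on depth.

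## A Deferred proofs for Section 3

### A.1 Preliminaries

We abbreviate $\mathcal L(W)=\mathcal L(W;\mathcal D)$. This function is locally Lipschitz. Its backpropagation gradient is Borel, is polynomially bounded, and equals the true gradient almost everywhere.

Let $\pi$ be the predicted label distribution at an output $f$. Direct calculation gives
$$\sum_{y'}\pi_{y'}\nabla_f\ell(f;y')=0,\qquad\langle\nabla_f\ell(f;y),f\rangle=\ell(f;y)-\mathrm{Entropy}(\pi).$$
The first identity implies $|\nabla_W\ell(f_W(x);y)|\le G(W;x,y)$. Homogeneity gives $\langle\nabla_{W^l}f_a,W^l\rangle=f_a$, so the second identity implies
$$-\log(2o)\le\langle\nabla_{W^l}\mathcal L(W),W^l\rangle\le\mathcal L(W)\qquad(1\le l\le L). \tag{3}$$

An equation with bounded Borel drift and nondegenerate additive noise has a unique strong solution [19]. By localization, (1) has one up to explosion. The lower bound in (3) and Itô's formula for $|W|^2$ rule out explosion.

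Apply Girsanov's theorem up to the exit times of balls. Every continuous path on $[0,T]$ is bounded, so $P$, $P'$ and $Q$ are equivalent, with the usual densities. Put
$$I_t=\frac1{4\sigma^2}\int_0^t|\nabla\mathcal L(W_s)|^2ds,\qquad I'=\frac1{4\sigma^2}\int_0^T|\nabla\mathcal L(W_s;\mathcal D)-\nabla\mathcal L(W_s;\mathcal D')|^2ds .$$
The density $\Lambda_t$ of $P$ with respect to $Q$ on $[0,t]$ satisfies
$$\log\Lambda_t=-\frac1{2\sigma^2}\int_0^t\langle\nabla\mathcal L(W_s),dW_s\rangle-I_t. \tag{4}$$
Under $P$,
$$\log\Lambda_T=M_T+I_T,\qquad\log\frac{dP}{dP'}=M'_T+I', \tag{5}$$
where $M$ and $M'$ are continuous local martingales with quadratic variations $2I_T$ and $2I'$ at time $T$. Hence $\mathrm{KL}(P\|P')=\mathbb E_PI'$ whenever this expectation is finite. This is [21, Theorem 3.1], with the constant $1/(4\sigma^2)$ that corresponds to the noise in (1).

### A.2 Gradients under pure noise

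Fix $t$, an input $x\ne0$ with $|x|^2\le d$, and a unit vector $v\in\mathbb R^o$. (For $x=0$ all gradients vanish.) Define functions $Y^{(l)}$ and $X_v$ of $W_t$ by
$$|\nabla_{W^l}\langle v,f_{W_t}(x)\rangle|^2=\frac{|x|^2}d\,\frac{V_t}{s_l(t)}\,Y^{(l)},\qquad X_v=\frac{|\nabla_W\langle v,f_{W_t}(x)\rangle|^2}{B_t}.$$
Thus $X_v$ is $|x|^2/d$ times a convex combination of the $Y^{(l)}$.

For $y'\neq y$, the difference $\ell(f;y)-\ell(f;y')$ equals $-yf$ if $o=1$ and $f_{y'}-f_y$ if $o\ge2$. Therefore
$$G(W_t;x,y)^2=c_oB_t\max_vX_v, \tag{6}$$
where the maximum is over at most $o$ fixed unit vectors.

**Lemma A.1.** *Let $Y=\prod_{j=1}^HY_j$, where $Y_j=\frac2{m_j}|\phi(g_j)|^2$ for independent $g_j\sim\mathcal N(0,\mathbb I_{m_j})$. Under $Q$, each $Y^{(l)}$ has the law of $Y$. For $k\ge1$ and $r>0$,*
$$\|X_v\|_{k,Q}\le(\mathbb EY^k)^{1/k}\le\Big(1+\frac{4(k-1)}m\Big)^H, \tag{7}$$
$$Q\Big(X_v>\big(1+4\sqrt{r/(mH)}\big)^{2H}\Big)\le e^{-r}. \tag{8}$$

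*Proof.* Represent the Gaussian weights as $W^j=\xi_jN^j\xi_{j-1}$. Here the $N^j$ are independent with $\mathcal N(0,s_j)$ entries, $\xi_1,\dots,\xi_H$ are independent uniform diagonal sign matrices, and $\xi_0,\xi_L$ are identities. Let $D_j$ be the diagonal activation mask of layer $j$. Define
$$u_0=x,\quad u_j=D_jN^ju_{j-1},\qquad v_L=v,\quad v_j=D_j(N^{j+1})^\top v_{j+1}.$$
Then $h_j=\xi_ju_j$, and the gradient in layer $l$ has norm $|v_l|\,|u_{l-1}|$.

Let $D_j'$ be the mask of the coordinates where $\xi_j$ agrees with the sign of $N^ju_{j-1}$, with $\mathrm{sign}(0)=1$. The vector $u_{j-1}$ depends only on $N$ and $\xi_1,\dots,\xi_{j-1}$. So the $D'_j$ have independent Bernoulli$(1/2)$ entries and are independent of $N$.

Almost surely, $D_j=D'_j$ up to and including the first layer whose mask is zero. If there is such a layer, every product $|v_l||u_{l-1}|$ vanishes for both families of masks. We may therefore replace $D$ by $D'$.

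Condition on these masks, and let $k_j$ be their ranks. The forward step $j<l$ multiplies the squared norm by $s_j\chi^2_{k_j}$. The backward step $j\ge l$ multiplies it by $s_{j+1}\chi^2_{k_j}$. Each step uses a different Gaussian matrix, so the factors are independent. A chi-squared variable with Binomial$(m_j,1/2)$ degrees of freedom has the law of $|\phi(g_j)|^2$. This identifies the law of $Y^{(l)}$.

If $F$ is an $a$-Lipschitz function of a standard Gaussian vector and $p\ge2$, then $(\mathbb E|F|^p)^{2/p}\le\mathbb EF^2+(p-2)a^2$ [2]. Apply this to $F=\sqrt{Y_j}$, with $\mathbb EF^2=1$, $a^2\le2/m$ and $p=2k$. Independence and Minkowski's inequality give (7).

For (8), put $u=\sqrt{r/(mH)}$ and $k=1+m(u+2u^2)/2$. By Markov's inequality, outside an event of probability $e^{-r}$,
$$X_v^{1/H}\le e^{r/(kH)}(1+2u+4u^2)\le e^{2u/(1+2u)}(1+2u)^2\le(1+6u)(1+2u)\le(1+4u)^2 .$$
The third inequality uses $e^z\le1+2z$ on $[0,1]$. ∎

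Bounding the maximum in (6) by an $\ell_k$ sum and using (7) gives
$$\|G(W_t;x,y)^2\|_{k,Q}\le e^2c_oB_t\qquad\text{for }\max(1,\log o)\le k\le\frac m{4H}. \tag{9}$$

We also need the initial loss. By the case $l=L$ of the lemma, $f_{W_0}(x)$ has the law of $\sqrt{V_0Y|x|^2/d}\;g$, with $g\sim\mathcal N(0,\mathbb I_o)$ independent of $Y$. For $p\ge1+\log o$, the $L^p$ norm of $\max_a|g_a|$ is at most $o^{1/p}\sqrt p\le e\sqrt p$. By (7), that of $\sqrt Y$ is at most $(1+2p/m)^{H/2}$. Since $\ell\le\log(2o)+2\max_a|f_a|$,
$$\|\mathcal L(W_0)\|_p\le\lambda(p). \tag{10}$$

### A.3 Proof of Lemma 3.2

**Step 1: time reversal.** Let $\alpha_t=\sqrt{V_t/V_0}$, so that $\alpha_t'/\alpha_t=\sigma^2\sum_ls_l(t)^{-1}$. Define
$$A_t=\mathcal L(W_0)+\int_0^t\frac{\alpha_s'}{\alpha_s}\mathcal L(W_s)\,ds .$$
We claim that, for all measurable $g\ge0$,
$$\mathbb E_P\Big[g(W_t)\exp\frac{\mathcal L(W_t)-A_t}{\sigma^2}\Big]\le\mathbb E_Q\,g(W_t). \tag{11}$$

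Under $Q$, each coordinate of layer $l$ is a Brownian motion read at time $s_l(\cdot)$. By the Brownian bridge equation, $\hat W_u=W_{t-u}$ satisfies
$$d\hat W^l_u=-\frac{2\sigma^2}{s_l(t-u)}\hat W^l_u\,du+\sqrt{2\sigma^2}\,d\hat{\mathbf b}^l_u,$$
where $\hat{\mathbf b}$ is a Brownian motion in the filtration of $\hat W$.

For smooth $F$, subtract Itô's formula for $F(\hat W)$ from that for $F(W)$. The Laplacian terms cancel, which leaves the Lyons–Zheng identity [14]:
$$\int_0^t\langle\nabla F(W),dW\rangle=2\big(F(W_t)-F(W_0)\big)+\int_0^t\langle\nabla F(\hat W),d\hat W\rangle .$$
This identity also holds for $F=\mathcal L$. Indeed, mollifications of $\mathcal L$ converge pointwise, and their gradients converge almost everywhere under a common polynomial bound. Every $W_s$ has a Gaussian density under $Q$, so both integrals converge in probability.

Substitute the identity in (4) to get
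$$\log\Lambda_t=\frac{\mathcal L(W_0)-\mathcal L(W_t)}{\sigma^2}+\int_0^t\sum_l\frac{\langle\nabla_{W^l}\mathcal L(W_u),W_u^l\rangle}{s_l(u)}\,du+\log\hat\Lambda,$$
where
$$\hat\Lambda=\exp\Big(-\frac1{\sqrt{2\sigma^2}}\int_0^t\langle\nabla\mathcal L(\hat W),d\hat{\mathbf b}\rangle-I_t\Big).$$
By (3), $\Lambda_t\exp((\mathcal L(W_t)-A_t)/\sigma^2)\le\hat\Lambda$. The variable $\hat\Lambda$ is the final value of a stochastic exponential in reversed time, so $\mathbb E_Q[\hat\Lambda\mid W_t]\le1$. This proves (11).

**Step 2: the bound $\kappa_1$.** Since $\mathcal L\ge0$, the variable $K_1=A_t/\sigma^2$ satisfies (2). Taking $g=1$ in (11) at time $s$ gives $P(\mathcal L(W_s)-A_s>\sigma^2r)\le e^{-r}$. Hence $\|(\mathcal L(W_s)-A_s)_+\|_p\le\sigma^2p$. Moreover,
$$\Big(\frac{A_s}{\alpha_s}\Big)'=\frac{\alpha_s'}{\alpha_s^2}\big(\mathcal L(W_s)-A_s\big).$$
Integrate, and use Minkowski's inequality and (10). This gives $\|A_t\|_p\le\alpha_t\lambda(p)+\sigma^2p(\alpha_t-1)$. Thus $\|K_1\|_p+p\le\kappa_1(p)$ for every $p\ge1+\log o$.

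**Step 3: the bound $\kappa_2$.** Suppose that $\kappa_2(p)\le m/(4H)$. Put
$$J=6n^2\mathcal E,\qquad r=2p\log(2\kappa_1(2p)),\qquad k_0=2(J+r).$$
Then $\max(1,\log o)\le k_0\le m/(4H)$. By (9), $\|I_T\|_{k_0,Q}\le e^2n^2\mathcal E/4\le J/e$. So $Q(I_T\ge J)\le e^{-k_0}$.

Let $S$ be the first time that $I$ reaches $J$, or $T$ if it never does. The process $\Lambda_t^2e^{-2I_t}$ is a stochastic exponential under $Q$, so $\mathbb E_Q\Lambda_S^2\le e^{2J}$. The event $\{I_T\ge J\}$ is determined at time $S$. The Cauchy–Schwarz inequality gives
$$P(I_T\ge J)\le e^{J-k_0/2}=e^{-r}.$$

In (5), $e^{M-I}$ is a stochastic exponential under $P$, so $P(M_T-I_T>r)\le e^{-r}$. Therefore the event $\Omega=\{\log\Lambda_T\le2J+r\}$ has $P(\Omega^c)\le2e^{-r}$.

Set $K=k_0+K_1\mathbf 1_{\Omega^c}$. Splitting over $\Omega$ and its complement,
$$\mathbb E_P[g(W_t)e^{-K}]\le(e^{-r}+e^{-k_0})\,\mathbb E_Qg(W_t)\le\mathbb E_Qg(W_t).$$
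By Hölder's inequality, $\|K\|_p\le k_0+\kappa_1(2p)(2e^{-r})^{1/(2p)}\le k_0+1$. Finally, $1+p\le r$, so $\|K\|_p+p\le k_0+r=\kappa_2(p)$. ∎

### A.4 Proof of Lemma 3.3

Let $X=\max_vX_v$ as in (6), and put $R=\frac{mH}{16}(X^{1/(2H)}-1)_+^2$. Applying (8) to each $v$ gives $\mathbb E_Qe^{R/2}\le2o$.

Take $K$ from Lemma 3.2 with $p=kH+\log o$. By (2) and Markov's inequality, $P(R/2-K-\log o>r)\le2e^{-r}$. The positive part of $R/2-K-\log o$ therefore has $L^{kH}$ norm at most $2kH$. Hence
$$\|R\|_{kH}\le2\big(\|K\|_p+\log o+2kH\big)\le4\kappa(p).$$
Since $X^{1/(2H)}\le1+4\sqrt{R/(mH)}$, taking $L^{2kH}$ norms gives
$$\|X\|_k^{1/(2H)}\le1+8\sqrt{\frac{\kappa(p)}{mH}}=1+\frac{8\eta_k}H .$$
Together with (6), this proves the lemma. ∎

### A.5 Proof of Theorem 3.1

**Upper bounds.** The two drifts differ by at most $1/n$ times the sum of the sensitivities of the two differing records. Lemma 3.3 and Minkowski's inequality give
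$$\|I'\|_k\le\Gamma_k\mathcal E. \tag{12}$$
The case $k=1$ is the upper bound in (a).

For a label change, the drift difference is exactly $(\sqrt{c_o}/n)\nabla\langle v,f(x)\rangle$, for one of the vectors $v$ in (6). So
$$\mathrm{KL}(P\|P')=\frac{c_o}{4n^2\sigma^2}\int_0^TB_t\,\mathbb E_PX_v\,dt. \tag{13}$$
Lemma 3.3 now gives the upper bound in (b).

**Differential privacy.** By (12), $P(I'>\rho)\le e^{-k}$. The exponential martingale inequality gives $P(M'_T>2\sqrt{\rho k},\ I'\le\rho)\le e^{-k}$. By (5), $\log(dP/dP')$ exceeds $\rho+2\sqrt{\rho k}$ with $P$-probability at most $\delta$. This proves (c).

**Lower bounds.** By (13), it suffices to show that $\mathbb E_P(1-Y^{(l)})_+\le27\eta_1$ for every $l$ and $t$. Put $w=\sqrt{H/m}$. Since $w\le\eta_1$, we may assume $w\le1$.

With $Y_j$ as in Lemma A.1, let $z_j=\sqrt{Y_j}-1$. We claim that
$$(1-Y)_+\le2\Big(1-\prod_j(1+z_j)\Big)_+\le F:=2\Big|\sum_jz_j\Big|+4|z|.$$
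The second inequality is immediate if $|z|\ge1/2$. Otherwise it follows from $\log(1+z_j)\ge z_j-z_j^2$.

The Gaussian Poincaré inequality gives $\mathrm{Var}\,z_j\le2/m$. Since $\mathbb EY_j=1$, we obtain $|\mathbb Ez_j|\le2/m$ and $\mathbb Ez_j^2\le4/m$. Thus $\mathbb EF\le2(2w^2+\sqrt2w)+8w\le15w$. As a function of the underlying Gaussian vector, $F$ is $6\sqrt2\,w$-Lipschitz. Gaussian concentration gives, for $a>0$,
$$\log\mathbb E_Qe^{a(1-Y^{(l)})_+}\le15aw+36a^2w^2 .$$
Apply (2) and Jensen's inequality, with $\kappa=\kappa(H+\log o)$:
$$\mathbb E_P(1-Y^{(l)})_+\le\inf_{a>0}\Big(15w+36aw^2+\frac\kappa a\Big)=15w+12w\sqrt\kappa\le27\eta_1 .$$
This proves the lower bound in (b), and hence the one in (a). ∎

## B Deferred proofs for Section 4

In both corollaries we show that $\eta_1\le1/54$ when $C$ is large enough. Theorem 3.1(a) then places the privacy loss in $[\mathcal E/8,2\mathcal E]$.

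**Corollary 4.1.** The condition on $T$ gives $V_T\le e^2V_0$ and $B_0\le B_t\le e^2B_0$. So $\mathcal E$ has order $B_0T/(n^2\sigma^2)$, where $B_0=B/o$. Let $p=H+\log o$. Since $m\ge Hp$, we have $\lambda(p)=O(p(1+\sqrt{V_0}))$. Hence $\kappa_1(p)=O(p+p(1+\sqrt{V_0})/\sigma^2)$, and the width condition bounds $\eta_1$. ∎

**Corollary 4.2.** All four initializations have $\beta_l\ge1/m$ and $V_0\le2d$. Therefore $V_T/V_0\le3^L$. Since $m\ge H^2$, we get $\log(2\kappa_1(2H))=O(L+\log(2d/\sigma))$. Hence $\kappa_2(H)=O(n^2\mathcal E+L^2+L\log(2d/\sigma))$, and the width condition gives $\kappa_2(H)\le m/(54^2H)$. ∎

## C Deferred proofs for Section 5

Under the hypotheses of Theorem 5.2, we have $V_0=2$, $B_0=d+Hm\in[m,Lm]$ and $\sum_l2\sigma^2T/\beta_l=\nu$. Consequently $V_t\le2e^\nu$ and $B_t\le e^\nu B_0$. In Sections C.1 and C.2, each requirement that $m$ be large holds once $m\ge(2nLq(1+\varepsilon)/\gamma)^C$.

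### C.1 A margin that persists under noise

For $l\le H$, let $U^l_t=\sqrt{2/(ms_l(t))}\,Z^l_t$. Define the normalized features
$$\bar h_i(t)=\phi(U_t^H\cdots\phi(U^1_t\bar x_i)).$$
By homogeneity, the last hidden layer at weights $Z_t$ and input $x_i$ equals $\sqrt{V_t/s_L(t)}\;\bar h_i(t)$. Note that $V_t/s_L(t)\ge m$.

**Lemma C.1.** *There is a number $a\in[cq^{-5/2}L^{-5},1]$ such that the following holds with probability at least $1-1/m$. All $|\bar h_i(t)|^2\le2$, and every point in the convex hull of $\{y_i\bar h_i(t):i\le n,\ t\le T\}$ has squared norm at least $\gamma^2a/2$.*

*Proof.* **The limiting kernel.** For standard Gaussians $g,g'$ with correlation $z$,
$$\psi(z):=2\,\mathbb E\,\phi(g)\phi(g')=\frac{\sqrt{1-z^2}+(\pi-\arccos z)z}\pi .$$
We have $\psi(1)=1$, $\psi'(z)=1-\arccos(z)/\pi$ and $\psi''(z)=1/(\pi\sqrt{1-z^2})$. Thus $\psi$ is $1$-Lipschitz and has nonnegative Taylor coefficients. For $q=1$ and for even $q$, its $q$th coefficient is at least $cq^{-5/2}$.

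Let $r_l(t,t')=s_l(t\wedge t')/\sqrt{s_l(t)s_l(t')}$. Define kernels on pairs $(i,t),(j,t')$ by
$$\Sigma_0=\langle\bar x_i,\bar x_j\rangle,\qquad\Sigma_l=\psi\big(r_l(t,t')\Sigma_{l-1}\big).$$
Put $r=1-\nu$ and $\psi_r(z)=\psi(rz)$. Let $a$ be the coefficient of $z^q$ in the $H$-fold composition $\psi_r^{\circ H}$. Clearly $a\le1$.

The kernel $\Sigma_H$ is an absolutely convergent power series in $\Sigma_0,r_1,\dots,r_H$, with nonnegative coefficients. Every monomial is a positive semidefinite kernel. Let $w_l(t)=\sqrt{\beta_l/s_l(t)}\ge\sqrt r$. The kernel
$$r_l(t,t')-w_l(t)w_l(t')=\frac{2\sigma^2(t\wedge t')}{\sqrt{s_l(t)s_l(t')}}$$
is also positive semidefinite.

Let $\mu$ be a finitely supported probability measure on pairs $(i,t)$. The Schur product theorem and Assumption 5.1 give
$$\iint y_iy_j\,\Sigma_0^q\prod_lr_l^{k_l}\,d\mu\,d\mu\ \ge\ \Big|\int y_i\prod_lw_l(t)^{k_l}\,\bar x_i^{\otimes q}\,d\mu\Big|^2\ \ge\ \gamma^2r^{\sum_lk_l}.$$
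Sum over the monomials of degree $q$ in $\Sigma_0$, and discard the others. This yields
$$\iint y_iy_j\,\Sigma_H\,d\mu\,d\mu\ge\gamma^2a. \tag{14}$$

**The size of $a$.** Let $\chi_l=1-r\psi_r^{\circ l}(0)\in[0,1]$, so that $\chi_0=1$. On $[0,1]$ we have $\sqrt{2\chi}\le\arccos(1-\chi)\le\frac\pi2\sqrt\chi$. Integrating $\psi'$ gives $\psi(1-\chi)\ge1-\chi+0.3\chi^{3/2}$. Therefore
$$\chi_{l+1}\le\nu+\chi_l-0.3\chi_l^{3/2}.$$
The right side is increasing in $\chi_l\in[0,1]$. Induction now gives $\chi_l\le100/(l+10)^2$ for $l\le H$. Indeed, with $N=l+10$ we have $\nu\le100/N^3$, and $100/N^2-200/N^3\le100/(N+1)^2$.

It follows that $\psi'(1-\chi_l)\ge(l+5)/(l+10)$. All Taylor coefficients are nonnegative, so passing from $\psi_r^{\circ l}$ to $\psi_r^{\circ(l+1)}$ multiplies the coefficient of $z^q$ by at least $r\psi'(1-\chi_l)$. Since $r^{q+H}\ge1/2$,
$$a\ge cq^{-5/2}r^{q+H}\prod_{l=1}^{H-1}\frac{l+5}{l+10}\ge c'q^{-5/2}L^{-5}.$$

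**Finite width.** Fix two pairs $(i,t)$ and $(j,t')$, and condition on the layers below $l$. Divide the inner product of the two layer-$l$ features by the norms of the two previous features. The result is an average of $m$ independent variables with bounded subexponential norm. Its mean is $\psi(r_l\cos\vartheta)$, where $\vartheta$ is the angle between the previous features. The two ratios of successive squared norms are similar averages with mean $1$.

By Bernstein's inequality, all these averages are within $m^{-1/4}$ of their means, except with probability $CLe^{-c\sqrt m}$. On this event, each layer changes the norms by a factor $1+O(m^{-1/4})$. Because $\psi$ is $1$-Lipschitz, each layer adds $O(m^{-1/4})$ to the error in the cosine. Hence
$$|\langle\bar h_i(t),\bar h_j(t')\rangle-\Sigma_H|\le CLm^{-1/4}. \tag{15}$$

We now make (15) uniform in time. As a function of $z=t/T$, an entry of $U^l$ has the form
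$$\sqrt{\frac2m}\;\frac{g+\sqrt{\nu_l}\,b(z)}{\sqrt{1+\nu_lz}},$$
where $\nu_l\le1$, $g$ is standard Gaussian and $b$ is a standard Brownian motion. By Fernique's theorem, its $C^{1/3}[0,1]$ norm exceeds $1$ with probability at most $Ce^{-cm}$.

If no entry has norm above $1$, both kernels in (15) are $1/3$-Hölder in each of $t/T$ and $t'/T$, with constant at most $m^{CL}$. A union bound over a grid of $m^{C'L}$ times therefore proves (15) for all pairs. The failure probability is at most $n^2m^{C''L}e^{-c\sqrt m}\le1/m$.

For large $m$, the error in (15) is at most $\gamma^2a/2$. The lemma follows from (14) and the fact that $\Sigma_H=1$ on the diagonal. ∎

### C.2 Proof of Theorem 5.2

We use the following published result.

**Lemma C.2 ([7, Lemma 4.1]).** *Let $F_U(\bar x)=\sqrt m\,U^L\phi(U^{H}\cdots\phi(U^1\bar x))$, with hidden width $m$, and let $\bar x_1,\dots,\bar x_n$ be unit vectors. Let $U_*$ have independent entries, $\mathcal N(0,2/m)$ in the hidden layers and $\mathcal N(0,1/m)$ in the last layer. Let $\omega\le cL^{-6}(\log m)^{-3/2}$. With probability at least $1-CnL^2e^{-cm\omega^{2/3}L}$, for all $i$ and all $U,\tilde U$ within Frobenius distance $\omega$ of $U_*$ in every layer,*
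$$|F_{\tilde U}(\bar x_i)-F_U(\bar x_i)-\langle\nabla F_U(\bar x_i),\tilde U-U\rangle|\le C\omega^{1/3}L^2\sqrt{m\log m}\sum_{l=1}^{H}\|\tilde U^l-U^l\|_{\rm op}.$$

**Privacy.** We have $\mathcal E\le e^\nu\tau^2/(n^2\nu)=e^\nu\varepsilon/4$. Also $\kappa_1(10H)\le C(L+\sqrt L\,\tau/\nu)$. So $\Gamma_k\le2$ for all $k\le10$ when $m$ is large. Theorem 3.1(a) gives $\varepsilon$-KL privacy.

**The comparator.** Drive $W$ and $Z$ by the same initialization and Brownian motion. Let $\Omega$ be the event of Lemma C.1, which depends only on the hidden layers of $Z$. Put $b=\log(e+n\sqrt\varepsilon)$.

On $\Omega$, let $z$ be the point of minimum norm in the compact convex hull from the lemma. It satisfies $\langle z,y_i\bar h_i(t)\rangle\ge|z|^2$ for all $i$ and $t$. Let $u$ be the parameter vector whose last layer is $bz/(\sqrt m|z|^2)$ and whose other layers vanish. Off $\Omega$, let $u=0$. Then
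$$|u|^2\le\frac{2b^2}{m\gamma^2a},\qquad y_if_{Z_t+u}(x_i)\ge b+y_if_{Z_t}(x_i)\quad\text{on }\Omega. \tag{16}$$

Given the hidden layers, $f_{Z_t}(x_i)$ is a centered Gaussian, with variance at most $6$ on $\Omega$. Its unconditional second moment is $V_t\le3$. Use $\ell\le e^{-yf}$ on $\Omega$ and $\ell\le\log2+|f|$ off $\Omega$ to get
$$\mathbb E\,\mathcal L(Z_t+u)\le e^{3-b}+3m^{-1/2}. \tag{17}$$

**The regret bound.** The path $\Delta_t=W_t-Z_t=-\int_0^t\nabla\mathcal L(W_s)ds$ is absolutely continuous. Define the remainders
$$R_i(t)=f_{Z_t+u}(x_i)-f_{W_t}(x_i)-\langle\nabla f_{W_t}(x_i),u-\Delta_t\rangle .$$
The loss is convex and $1$-Lipschitz in $f$. So, for almost every $t$,
$$\frac12\frac d{dt}|\Delta_t-u|^2=\langle\nabla\mathcal L(W_t),u-\Delta_t\rangle\le\mathcal L(Z_t+u)-\mathcal L(W_t)+\frac1n\sum_i|R_i(t)| .$$
This holds path by path, so $u$ may depend on the whole of $Z$. Integrating,
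$$\frac1T\int_0^T\mathbb E\,\mathcal L(W_t)\,dt\le\frac{\mathbb E|u|^2}{2T}+\sup_t\mathbb E\,\mathcal L(Z_t+u)+\sup_{i,t}\mathbb E|R_i(t)|. \tag{18}$$

**The remainder.** Fix $t$ and take $\omega=m^{-2/5}$. For large $m$, (16) gives $|u|\le\omega$. Lemma 3.3 with $k=10$ gives $\||\Delta_t|\|_{20}\le T\sqrt{2e^\nu B_0}\le2\tau/\sqrt m$. Hence
$$P(|\Delta_t|>\omega)\le(2\tau)^{20}m^{-2}.$$

Rescale the hidden layers by $\sqrt{2/(ms_l(t))}$ and the last layer by $1/\sqrt{ms_L(t)}$. These factors are at most $1$ because $m\ge d$. The rescaling sends $Z_t$ to a vector with the law of $U_*$, and $f$ becomes $\sqrt{V_t}F$. Suppose that $|\Delta_t|\le\omega$ and that the event of Lemma C.2 holds. Then
$$|R_i(t)|\le CL^3\omega^{4/3}\sqrt{m\log m}=CL^3m^{-1/30}\sqrt{\log m}.$$

On the complementary event we use a second-moment bound. For $o=1$ we have $G=|\nabla f|\ge|h_H|$, so
$$|R_i(t)|\le(|Z^L_t|+|u|)\,G(Z_t;x_i,y_i)+(|Z^L_t|+|u|+2|\Delta_t|)\,G(W_t;x_i,y_i).$$
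Both factors in parentheses have $L^4$ norm at most $C$. By (9) and Lemma 3.3, both sensitivities have $L^4$ norm at most $C\sqrt{Lm}$. So $\|R_i(t)\|_2\le C\sqrt{Lm}$. By the Cauchy–Schwarz inequality, for large $m$,
$$\mathbb E|R_i(t)|\le CL^3m^{-1/30}\sqrt{\log m}+C\sqrt L\,(1+\tau)^{10}m^{-1/2}\le\frac1{n\sqrt\varepsilon}.$$

By this estimate and (17), the last two terms of (18) are $O(1/(n\sqrt\varepsilon))$. By (16) and $T\ge\tau/(Lm)$, the first term is at most
$$\frac{b^2L}{\gamma^2a\tau}\le\frac{Cq^3L^8b^2}{\gamma^2n\sqrt\varepsilon}.$$
This proves the theorem. ∎

### C.3 Proof of Proposition 5.3

For any two laws $P_+,P_-$ of the predictor and any input $x$,
$$P_+(f(x)\le0)+P_-(f(x)\ge0)\ge1-\mathrm{TV}(P_+,P_-). \tag{19}$$

(a) Condition on all labels except $y_i$, and let $P_\pm$ correspond to $y_i=\pm1$. The Bretagnolle–Huber inequality gives $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}\ge\frac12e^{-\varepsilon}$. By (19), record $i$ is misclassified with probability at least $e^{-\varepsilon}/4$.

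(b) Let $N=\lfloor\gamma^{-2}\rfloor-1\ge1/(3\gamma^2)$ and $r=\lfloor(2\varepsilon)^{-1/2}\rfloor\ge1/(3\sqrt\varepsilon)$. Split $\min(n,Nr)$ records into at most $N$ groups of size at most $r$. Give group $j$ the input $\sqrt d\,e_j$ and one common uniform label, independently across groups. Give all remaining records the input $\sqrt d\,e_{N+1}$ and the label $+1$. A normalized signed sum of the tensors $e_j^{\otimes q}$ has margin at least $(N+1)^{-1/2}\ge\gamma$ on every such dataset.

By Pinsker's inequality and the triangle inequality, flipping the label of one group changes the output law by at most $r\sqrt{\varepsilon/2}\le1/2$ in total variation. By (19), each group is misclassified with probability at least $1/4$. Hence some choice of labels has $\mathbb E\,\mathrm{err}\ge\frac14\min(1,Nr/n)$, which gives the claim. ∎

## D Extension to noisy gradient descent with constant step size

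Consider $N$ steps of
$$W_{j+1}=W_j-h\nabla\mathcal L(W_j;\mathcal D)+\sqrt{2h\sigma^2}\,g_j,$$
with independent standard Gaussian vectors $g_j$ and any step size $h>0$. Define $\mathcal E$ with $T=Nh$.

**Proposition D.1.** *Let $0<\delta\le1/2$ and $\rho=44\mathcal E$. If $m\ge8H(11n^2\mathcal E+\log(2o/\delta))$, then releasing all iterates is $(\rho+2\sqrt{\rho\log(2/\delta)},\,\delta)$-differentially private.*

*Proof.* Define $I$ and $I'$ as in Appendix A.1, with integrals replaced by $h\sum_{j<N}$. Put
$$\bar I=I+\frac{n^2I'}4,\qquad J=11n^2\mathcal E,\qquad k=2\big(J+\log(2o/\delta)\big)\le\frac m{4H}.$$
Under the driftless law $Q$, the iterate $W_j$ has the law of $Z_{jh}$. Since $B_t$ is nondecreasing, (9) gives $\|\bar I\|_{k,Q}\le e^2n^2\mathcal E/2\le J/e$. Thus $Q(\bar I>J)\le e^{-k}$.

The $j$th summand of $\bar I$ is a function of $W_j$. Stop at the first $j$ whose summand takes the partial sum above $J$, or at $N$ if there is none. The event $\{\bar I>J\}$ is determined by the stopped path. The likelihood ratio of that path involves only the earlier drifts, so its second moment under $Q$ is at most $e^{2J}$. The Cauchy–Schwarz inequality gives $P(\bar I>J)\le e^{J-k/2}\le\delta/2$. Hence $P(I'>\rho)\le\delta/2$.

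Finally, $\log(dP/dP')-I'$ is a sum of conditionally centered Gaussians with total conditional variance $2I'$. The martingale bound used for Theorem 3.1(c) completes the proof. ∎
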